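\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,natbib,hyperref}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{setting}{Setting}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bB}{\mathbb{B}}
\newcommand{\eps}{\epsilon}
\newcommand{\Err}{\mathsf{Err}}
\newcommand{\Gap}{\mathsf{Gap}}
\newcommand{\Mem}{\mathsf{Mem}}
\newcommand{\sv}{\mathsf{sv}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{Calibrated forecasting with near-optimal memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to a factor of $\log n$, the memory needed for high-accuracy calibration over $n$ outcomes.
We construct a randomized forecaster that reaches calibration error $\eps$ with $O(n^2\log n\cdot\log(1/\eps))$ bits, even against an adversary who reads its memory.
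The standard forecasters for three or more outcomes use memory polynomial in $1/\eps$.
We also prove that, against the same adversary, $\Omega(n^2\log(1/\eps))$ bits are necessary for all small $\eps$, \emph{however many rounds the forecaster is given}.
\end{abstract}

\section{Introduction}

We ask how much a forecaster must remember in order to be calibrated.
Calibration means that, on the rounds where the forecaster announces a probability vector $p$, the outcomes occur with frequencies close to $p$.
\citet{fv} proved that a randomized forecaster can achieve this on any sequence of outcomes, and their theorem is now a basic tool in online learning and game theory.

To be precise, let $\Delta\subset\R^n$ be the probability simplex, with vertices $e_1,\dots,e_n$.
In round $t=1,2,\dots$, the forecaster draws a forecast $p_t\in\Delta$, and Nature, without seeing this draw, selects an outcome $y_t\in\{e_1,\dots,e_n\}$.
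The calibration error after $T$ rounds is
\begin{equation}\label{eq:err}
\Err_T=\frac1T\sum_{p}\Big\|\sum_{t\le T:\,p_t=p}(y_t-p)\Big\|_1
=\max_{\phi}\ \frac1T\sum_{t=1}^T\ip{\phi(p_t)}{y_t-p_t},
\end{equation}
where the maximum is over all functions $\phi:\Delta\to[-1,1]^n$. We refer to these functions as \emph{tests}.

Classical forecasters keep a tally for every point of an $\eps$-grid of $\Delta$.
At the other extreme, the \emph{tracking forecast} $p_{t+1}=p_t+\eta_t(y_t-p_t)$ stores only its current prediction.
\citet{msa} showed that, with two outcomes, it is weakly calibrated (that is, calibrated for Lipschitz tests) on every sequence.
With more outcomes, their guarantee requires assumptions on the sequence.
This leaves open whether such small memory is compatible with a guarantee for all sequences.
\citet{am} later posed the broader open problem of whether efficient calibration is possible beyond two outcomes.

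This paper answers the question about memory.
Call $\log_2(1/\eps)$ bits a \emph{register}, so that about $n$ registers hold one forecast.
We find that \textbf{calibration takes about $n^2$ registers}, in the following sense.
\begin{enumerate}
\item \textbf{Upper bound (Theorem~\ref{thm:upper}):} Long-run error $\eps$ can be guaranteed with
\[O\big(n^2\log n\cdot\log(1/\eps)\big)\textnormal{ bits}.\]
\item \textbf{Lower bound (Theorem~\ref{thm:lower}):} If Nature can read the forecaster's memory, then for all sufficiently small $\eps$, error $\eps$ at any horizon requires
\[\Omega\big(n^2\log(1/\eps)\big)\textnormal{ bits}.\]
\end{enumerate}
Thus the number of registers need not grow with the accuracy, but no variant of the tracking forecast with $O(n)$ registers can withstand such an opponent.

\subsection{Method and Setup}

A forecaster with $b$ bits of memory has a state $s_t\in\{1,\dots,S\}$, where $S\le 2^b$. It carries nothing else from one round to the next.
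We use two versions of this model.

\begin{setting}[Finite-state forecaster]\label{set:plain}
The forecast $p_t$ is drawn from a distribution that depends only on $s_t$. The next state is drawn from a distribution that depends only on $(s_t,p_t,y_t)$.
\end{setting}
\begin{setting}[Forecaster with a clock]\label{set:clock}
Both distributions may also depend on $t$ and on the horizon $T$, at no cost in memory.
\end{setting}

\noindent The upper bound holds in Setting~\ref{set:plain} and the lower bound in Setting~\ref{set:clock}, so each applies to both.
Throughout, Nature chooses $y_t$ with knowledge of the entire past and of $s_t$, as in the white-box streaming model of \citet{ajtai}.
When the state is a deterministic function of past forecasts and outcomes, as it is for the classical algorithms, this is the usual adaptive adversary.

Our method rests on a one-round problem. For a test $\phi$ and a distribution $\mu$ on $\Delta$, let
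\[\Gap(\mu,\phi)=\max_{y\in\Delta}\ \E_{p\sim\mu}\ip{\phi(p)}{y-p}.\]
A \emph{linear rule} with $S$ states assigns to each state $s$ a finitely supported distribution $\mu_s$ and a score $\ell_s(\phi)$, which is an affine function of finitely many values of $\phi$.
The rule is \emph{$\eps$-accurate} if $\Gap(\mu_s,\phi)\le\eps$ whenever $s$ has the largest score at $\phi$, ties included.
Given such a rule, our forecaster draws $p_t\sim\mu_{s_t}$, observes $y_t$, and then
\begin{equation}\label{eq:update}
\textnormal{moves to each state $s'\ne s_t$ with probability }\eta\cdot\lambda(s_t,y_t,s').
\end{equation}
Here $\eta>0$ is a step size, and the weights $\lambda\ge0$ are Lagrange multipliers certifying that the rule is accurate.
The forecaster never stores a test.

\subsection{Related work}

Grid-based forecasters \citep{fv,ms} store on the order of $\eps^{-(n-1)}$ numbers for fixed $n$.
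\citet{peng} and \citet{fgms} avoid the grid and, for fixed $\eps$, become calibrated in polynomially many rounds; see \citet{fm} for an improved rate.
These works address the problem of \citet{am} in terms of the number of rounds. Their memory is at least polynomial in $1/\eps$.
\citet{hk} show that fast deterministic weak calibration is computationally hard.
Memory bounds for prediction with experts \citep{pr23} concern a different objective.

Finding $\mu$ with small $\Gap(\mu,\phi)$ is known as forecast hedging \citep{fh}, or as solving an expected variational inequality, and it can be done with cutting planes \citep{evi}.
\citet{fp} obtain calibration by pairing such a solver with an online learner over tests. That learner has to store its current test.

Several of our ingredients have earlier sources.
We write each round's error as the increment of a bounded quantity divided by a step size, as \citet{gc} and \citet{abb} do for online conformal prediction.
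Rare random transitions are a classical way to save states \citep{hc}.
Widely separated time scales appear in the swap regret algorithms of \citet{pr24} and \citet{ddfg}, and in \citet{peng}.
Our cutting-plane procedure combines quantized cuts \citep{tl}, shallow cuts \citep{gls}, and the discarding of constraints \citep{vaidya}.

\subsection{Our contribution}

We show that the memory of a calibrated forecaster is governed by the size of a linear rule, with reductions in both directions, and we then bound this size from above and below.
The upper bound has the optimal dependence on $\eps$ for every number of outcomes.
The lower bound exceeds the cost of storing a forecast by a factor of order $n$, and it makes no assumption on the rate of convergence or on computation.

\section{Main results on achieving calibration}

Our first theorem gives a finite-state forecaster with $O(n^2\log n)$ registers.

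\begin{theorem}\label{thm:upper}
Let $n\ge2$ and $\eps\in(0,1/2]$.

Then there is a forecaster in Setting~\ref{set:plain} with at most $Cn^2\log n\cdot\log(1/\eps)$ bits of memory such that, against every strategy of Nature,
\begin{equation}\label{eq:guarantee}
\E[\Err_T]\le\eps+\frac{C'}{\sqrt T}\textnormal{ for all $T\geq 1$},\qquad
\limsup_{T\to\infty}\Err_T\le\eps\textnormal{ almost surely}.
\end{equation}
Here $C$ is a universal constant, and $C'$ depends only on $n$ and $\eps$.
\end{theorem}

The theorem follows at once from two propositions. The first removes time from the problem.

\begin{proposition}\label{prop:rule_to_forecaster}
Suppose that there is an $\eps$-accurate linear rule with $S$ states.

Then, for suitable $\lambda$ and $\eta$, the forecaster~\eqref{eq:update} uses at most $S$ states and satisfies~\eqref{eq:guarantee}, with $C'$ depending only on the rule.
\end{proposition}

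The second supplies a small rule.

\begin{proposition}\label{prop:small_rule}
Let $n\ge2$ and $\eps\in(0,1/2]$.

Then there is an $\eps$-accurate linear rule with $\log_2S\le Cn^2\log n\cdot\log(1/\eps)$.
\end{proposition}

The states of this rule are the possible transcripts of a cutting-plane search.
Recording every cut to precision $\eps$ would cost a second factor of $\log(1/\eps)$.
We avoid this by recording the cuts coarsely, discarding most of them along the way, and reading only the survivors precisely.

\section{Results on the limits of calibration}

We next show that Theorem~\ref{thm:upper} is nearly tight.

\begin{theorem}\label{thm:lower}
There are a universal constant $c>0$ and thresholds $\eps_0(n)>0$ with the following property.
Let $n\ge2$, $0<\eps\le\eps_0(n)$ and $T\ge1$, and consider a forecaster in Setting~\ref{set:clock} with $\E[\Err_T]\le\eps$ against every strategy of Nature.

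Then the forecaster uses at least $cn^2\log(1/\eps)$ bits of memory.
\end{theorem}

The proof uses only tests that are affine in $p$, so the bound also holds for weak calibration.
To combine the two theorems, let $\Mem(n,\eps)$ be the fewest bits, in either setting, with which a forecaster can ensure $\limsup_T\sup_{\textnormal{Nature}}\E[\Err_T]\le\eps$.

\begin{corollary}
For all $n\ge2$ and all sufficiently small $\eps>0$,
\[cn^2\le\frac{\Mem(n,\eps)}{\log(1/\eps)}\le Cn^2\log n.\]
\end{corollary}

The lower bound starts from a converse to Proposition~\ref{prop:rule_to_forecaster}.
Given affine functions $\ell_1,\dots,\ell_S$ on a Euclidean space, define the \emph{label} $s(\theta)$ of a point $\theta$ as the smallest index maximizing $\ell_s(\theta)$.
The points with a given label form a convex set.

\begin{proposition}\label{prop:forecaster_to_rule}
Consider a forecaster in Setting~\ref{set:clock} with $S$ states and $\E[\Err_T]\le\eps$ against every strategy of Nature.
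Let $\phi_\theta$ be continuous tests that depend affinely on a parameter $\theta$ in a simplex $\Theta$, and let $\nu$ be a distribution on $\Theta$.

Then there are affine functions $\ell_1,\dots,\ell_S$ of $\theta$ and distributions $\mu_1,\dots,\mu_S$ on $\Delta$ with
\[\E_{\theta\sim\nu}\big[\Gap(\mu_{s(\theta)},\phi_\theta)\big]\le\eps.\]
\end{proposition}

We apply this to tests that encode a linear system $(A-BC)x=\sigma e_1$, where $A=BC+\sigma G$ and $\sigma$ is small.
The solution depends only on $G$, which is masked by the product $BC$.
If there are few labels, this masking forces a typical label to be insensitive to $G$ in most directions.
We then show that the solution cannot be found without sensitivity to a constant fraction of all directions.

\section{Proofs}

This section proves the three propositions and Theorem~\ref{thm:lower}; three short lemmas are deferred to the Appendix.
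We write $|\cdot|$ for the Euclidean or Frobenius norm, and $\bB$ for its closed unit ball.

\subsection{Proof of Proposition~\ref{prop:rule_to_forecaster}}

Only the values of $\phi$ at finitely many points matter, so we regard the tests as a finite-dimensional cube.
Delete the states that never have the largest score.
Fix a state $s$ and an outcome $y$.
The linear program that maximizes $\E_{p\sim\mu_s}\ip{\phi(p)}{y-p}$ over the cube, subject to $\ell_{s'}(\phi)\le\ell_s(\phi)$ for all $s'$, is feasible and has value at most $\eps$.
By duality, there are $\lambda(s,y,s')\ge0$ such that, for \emph{every} test $\phi$,
\begin{equation}\label{eq:dual}
\E_{p\sim\mu_s}\ip{\phi(p)}{y-p}\le\eps+\sum_{s'\ne s}\lambda(s,y,s')\big(\ell_{s'}(\phi)-\ell_s(\phi)\big).
\end{equation}
Choose $\eta>0$ so that $\eta\sum_{s'}\lambda(s,y,s')\le1$ for all $s,y$. By~\eqref{eq:update} and~\eqref{eq:dual}, the bounded random variable
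\[\ip{\phi(p_t)}{y_t-p_t}-\eta^{-1}\big(\ell_{s_{t+1}}(\phi)-\ell_{s_t}(\phi)\big)\]
has conditional mean at most $\eps$ given the past, $s_t$ and $y_t$. Summing over $t$ gives
\[\sum_{t=1}^T\ip{\phi(p_t)}{y_t-p_t}\le\eps T+2\eta^{-1}\max_s|\ell_s(\phi)|+Z_T^\phi,\]
where $Z^\phi$ is a martingale with bounded increments.
In particular, $\E|Z_T^\phi|=O(\sqrt T)$ and $Z^\phi_T/T\to0$ almost surely.
The maximum in~\eqref{eq:err} is attained at one of the finitely many vertices of the cube, so~\eqref{eq:guarantee} follows.

\subsection{Proof of Proposition~\ref{prop:small_rule}}

By a \emph{decision tree} we mean a finite rooted tree whose edges carry affine functions of finitely many values of $\phi$.
From each node, a test may follow any outgoing edge whose function is largest at that test.
Let $\alpha=\eps/5$. We will build a tree, with a distribution $\mu_s$ at each leaf $s$, such that
\begin{equation}\label{eq:tree}
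\Gap(\mu_s,\phi)\le4\alpha\quad\textnormal{whenever $\phi$ can reach $s$.}
\end{equation}

\paragraph{A tree gives a linear rule.}
Let $g_{s,1},g_{s,2},\dots$ be the functions on the path to $s$, and set $\ell_s=\sum_j\tau^jg_{s,j}$.
We claim that this rule is $5\alpha$-accurate for small $\tau>0$.
Otherwise, by compactness, there are a leaf $s$ and sequences $\tau\to0$ and $\phi_\tau\to\phi$ such that $s$ has the largest score at $\phi_\tau$ and $\Gap(\mu_s,\phi_\tau)>5\alpha$.
Let $g'$ be the function on a sibling of the $j$th edge of the path.
Comparing $s$ with any leaf below that sibling gives
\[\tau^j(g_{s,j}-g')(\phi_\tau)+O(\tau^{j+1})\ge0,\]
and so $g_{s,j}(\phi)\ge g'(\phi)$.
Hence $\phi$ can reach $s$, while $\Gap(\mu_s,\phi)\ge5\alpha$. This contradicts~\eqref{eq:tree}.

\paragraph{Tools.}
It remains to build a tree with few leaves. Let $d=n-1$. We use two classical facts about a convex body $P\subset\R^d$.
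First, a halfspace whose boundary passes through the centroid contains at most a $1-1/e$ fraction of $P$ \citep{grunbaum}.
Second, there are affine coordinates, with the centroid at the origin, in which $\bB\subseteq P\subseteq d\,\bB$ \citep{kls}.
We also need a crude form of the quantitative Steinitz theorem \citep{bkp,in}.

\begin{lemma}\label{lem:steinitz}
Let $\mathcal U$ be a finite set of unit vectors in $\R^d$ with $\max_{u\in\mathcal U}\ip uz\ge\gamma>0$ for every unit vector $z$.

Then some subset of at most $2d+1$ vectors has the same property with $\gamma^2/(2d^2)$ in place of $\gamma$.
\end{lemma}

Fix the constants
\[r=\frac1{20d},\qquad\gamma=\frac{r}{2d^2},\qquad\omega=\frac{\gamma^2}{4d^2},\qquad H=\frac{2d}{\omega},\qquad k=\lceil20d\ln H\rceil=O(n\log n),\]
and an $\omega$-net $\mathcal N$ of the unit sphere of $\R^d$ with at most $(3/\omega)^d=2^{O(n\log n)}$ points.

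\paragraph{The tree.}
Each $p\in\Delta$ defines a \emph{cut} $h_p(y)=\ip{\phi(p)}{y-p}-\alpha$. For a finite set $I\subset\Delta$, let
\[F(I)=\{y\in\Delta:h_p(y)\ge0\textnormal{ for all }p\in I\}.\]
We describe the tree as a procedure, and omit the branches that no test can reach.
The procedure maintains a set $I$ of at most $k$ points and a convex body $P$, both determined by the branches taken, with the invariant
\begin{equation}\label{eq:invariant}
F(I)\subseteq P\subseteq\Delta.
\end{equation}
Initially $I=\emptyset$ and $P=\Delta$. We iterate as long as $\vol(P)\ge(\alpha/2)^d\vol(\Delta)$.

In each iteration, we use coordinates on the affine hull of $\Delta$ in which $P$ has centroid $0$ and $\bB\subseteq P\subseteq d\,\bB$.
The gradient $g$ of a cut is linear in $\phi$.
To \emph{read} the cut is to branch on a vector $u\in\mathcal N$ maximizing $\ip gu$. If $g\ne0$, then $u$ is within $\omega$ of $g/|g|$.
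The \emph{probes} are the $2d$ points at distance $r$ from the origin on the coordinate axes.
We first branch on the largest among the functions $0$ and $-h_p(z)$, where $p\in I$ and $z$ is a probe. This leads to three cases:
\begin{itemize}
\item \textbf{Case 1:} we have found $p\in I$ and a probe $z$ with $h_p(z)\le0$. We read $h_p$.
\item \textbf{Case 2:} all cuts of $I$ are nonnegative at all probes, and $I$ has fewer than $k$ points. We add the centroid $p$ to $I$ and read $h_p$. Here $h_p(z)=-\alpha$ at $z=0$, so $p$ is new.
\item \textbf{Case 3:} all cuts of $I$ are nonnegative at all probes, and $I$ has $k$ points. We prune $I$.
\end{itemize}

\paragraph{Cases 1 and 2 shrink the body.}
Let $u$ be the result of the reading, and replace $P$ by $P'=P\cap\{\ip u\cdot\ge-2r\}$.
If $y\in F(I)$, then $h_p(y)\ge0>h_p(p)$, so $g\ne0$. Also $\ip g{y-z}\ge0$, and therefore
\[\ip uy\ge-r-\omega(d+r)\ge-2r.\]
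Thus~\eqref{eq:invariant} is preserved. Since $u\in P$, we have $P'+2ru\subseteq(1+2r)(P\cap\{\ip u\cdot\ge0\})$, which gives
\[\vol(P')\le e^{0.1}(1-1/e)\vol(P)\le0.7\vol(P).\]

\paragraph{Case 3 shrinks the set $I$.}
Consider the constraints defining $F(I)$, namely the $k$ cuts and the $n$ facets of $\Delta$.
Each is nonconstant and holds on the convex hull of the probes, which contains $(r/d)\bB$.
Each can therefore be written as $\ip vy\ge-b$, with $|v|=1$ and $b\ge r/d$.
Read each constraint to obtain $u$, and then branch on its sign at the point $-2du$.
In the nonpositive branch we call the constraint \emph{near}, and we have $b\le2d$.
In the other branch, $b\ge2d(1-\omega)\ge3d/2$.

For any unit vector $z$, the point $-(3d/2)z$ lies outside $P$, so it violates some constraint.
That constraint is near, and it satisfies $\ip vz>2r/(3d^2)=4\gamma/3$, so $\ip uz\ge\gamma$.
Apply Lemma~\ref{lem:steinitz} to the vectors $u$ of the near constraints, which are determined by the branches taken.
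This selects at most $2d+1$ constraints such that, for each unit $z$, one of them has $\ip uz\ge2\omega$, and hence $\ip vz\ge\omega$.
A point $-tz$ satisfying this constraint has $t\le2d/\omega=H$.

We keep in $I$ only the points whose cuts were selected, and replace $P$ by $\Delta\cap H\bB$.
This preserves~\eqref{eq:invariant} and multiplies $\vol(P)$ by at most $H^d$.

\paragraph{The leaves are accurate.}
When the loop stops, no $y_0\in\Delta$ satisfies $\ip{\phi(p)}{y_0-p}\ge2\alpha$ for all $p\in I$.
Indeed, $F(I)$ would otherwise contain $(1-\alpha/2)y_0+(\alpha/2)\Delta$, whose volume exceeds $\vol(P)$.
By the minimax theorem, some distribution on $I$ has gap at most $2\alpha$.

For each $p\in I$ and each coordinate $i$, we now branch on a multiple $\hat\phi_i(p)$ of $\alpha$ nearest to $\phi_i(p)$.
This is allowed, since a nearest multiple $a$ maximizes $2a\phi_i(p)-a^2$.
Let $\mu_s$ minimize $\Gap(\cdot,\hat\phi)$ over distributions on $I$.
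Replacing $\phi$ by $\hat\phi$ changes any gap by at most $\alpha$, so~\eqref{eq:tree} holds.

\paragraph{There are few leaves.}
Since $2d+1\le k/2$, after $J$ iterations of Cases 1 and 2 there have been at most $2J/k$ iterations of Case 3. At that point,
\[\vol(P)/\vol(\Delta)\le0.7^JH^{2dJ/k}\le0.8^J.\]
The loop therefore stops with $J=O(n\log(1/\eps))$.
Charge each node the logarithm of its number of children.
An iteration of Case 1 or 2 costs $O(n\log n)$, an iteration of Case 3 costs $O(kn\log n)$, and the final rounding costs $O(kn\log(1/\eps))$.
Every path thus costs $O(n^2\log n\cdot\log(1/\eps))$.
By induction on the depth, the largest cost of a path bounds the logarithm of the number of leaves.

\subsection{Proof of Proposition~\ref{prop:forecaster_to_rule}}

Write $\mu_{t,s}$ for the forecast distribution in state $s$ at time $t$.
For a vertex $\theta$ of $\Theta$, let $W_t(s,\theta)$ be the largest expected value of $\sum_{j=t}^T\ip{\phi_\theta(p_j)}{y_j-p_j}$ that Nature can obtain from $s_t=s$.
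Then $W_{T+1}=0$ and $\E[W_1(s_1,\theta)]\le\eps T$. For all $t,s,y$, dynamic programming gives
\[\E_{p\sim\mu_{t,s}}\ip{\phi_\theta(p)}{y-p}+\E[W_{t+1}(s_{t+1},\theta)\mid s_t=s,\,y_t=y]\le W_t(s,\theta).\]
Extend $W_t(s,\cdot)$ affinely from the vertices. All of these relations are affine in $\theta$, so they hold throughout $\Theta$.

Let $w_t(\theta)=\min_sW_t(s,\theta)$. Any minimizing state $s$ satisfies $\Gap(\mu_{t,s},\phi_\theta)\le w_t(\theta)-w_{t+1}(\theta)$.
Summed over $t\le T$, the right-hand sides equal $w_1(\theta)\le\eps T$.
Hence $\E_\nu[w_t-w_{t+1}]\le\eps$ for some $t$. For this $t$, take $\ell_s=-W_t(s,\cdot)$ and $\mu_s=\mu_{t,s}$.

\subsection{Proof of Theorem~\ref{thm:lower}}

From here on, the dimension is fixed, and implicit constants may depend on it.
Let $\Omega$ be the closed ball of radius $1/2$ around the identity in $\R^{m\times m}$.
For $G\in\Omega$, let $x(G)=G^{-1}e_1\in\R^m$, and note that $G^{-1}$ has operator norm at most $2$.
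We need two lemmas. The first says that a typical point lies deep inside a large cell.

\begin{lemma}\label{lem:deep}
Partition a ball $\mathcal B\subset\R^N$ into at most $S$ convex sets. Let $z$ be uniform on $\mathcal B$, let $K$ be the closure of the set containing $z$, and let $\beta>0$.

Then, with probability at least $1-(N+1)^2\beta$,
\[\vol(K)\ge\beta\vol(\mathcal B)/S\quad\textnormal{and}\quad z+\beta(K-K)\subseteq K.\]
\end{lemma}

The second, proved in Section~\ref{sec:flat}, says that cells that are long in most directions cannot determine $x(G)$.

\begin{lemma}\label{lem:flat}
Fix an even $m\ge2$ and an integer $0\le k<m^2/4$. Consider a sequence of instances, each consisting of affine functions $\ell_1,\dots,\ell_S$ on $\R^{m\times m}$, vectors $x_1,\dots,x_S\in\R^m$, and numbers $R,\delta$, where $R\to\infty$, $\delta\to0$ and $S\le R^{m^2}$.
Call $G\in\Omega$ \emph{regular} if its label $s$ satisfies both of the following:
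\begin{enumerate}
\item[(a)] $|x_s-x(G)|\le\delta$.
\item[(b)] For some subspace $D$ of codimension at most $k$, $\ell_s$ is maximal at every point of $G+(D\cap R\,\bB)$.
\end{enumerate}

Then the fraction of $\Omega$ that is regular does not tend to $1$.
\end{lemma}

\paragraph{Few outcomes.}
Suppose that $n\le8$. Apply Proposition~\ref{prop:forecaster_to_rule} to $\phi_\theta(p)=\theta-p$, with $\theta$ uniform on $\Delta$.
Taking $y=\theta$ shows that $\Gap(\mu,\phi_\theta)\ge|\theta-\E_\mu p|^2$.
Hence $S$ balls of radius $\sqrt{2\eps}$ cover half of $\Delta$. This forces $S\ge\eps^{-1/4}$ for small $\eps$, which suffices.

Now let $n\ge9$ and $m=2\lfloor(n-1)/8\rfloor$, so that $n\ge4m+1$ and $m\ge n/8$.
Suppose, for a contradiction, that along some sequence $\eps\to0$ there are forecasters as in the theorem with
\begin{equation}\label{eq:few}
S\le\eps^{-m^2/3200}.
\end{equation}
Set $\sigma=\eps^{1/2}$, $\tau=\eps^{1/8}$ and $\beta=1/\ln(1/\eps)$.

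\paragraph{The tests.}
The parameter is a triple $\theta=(A,B,C)$ of $m\times m$ matrices. For $\xi,\zeta\in\R^{2m}$, define
\[f_\theta(\xi,\zeta)=(-M^\top\zeta,\ M\xi-b),\qquad\textnormal{where}\qquad
M=\begin{pmatrix}C&-\mathrm{Id}\\A&-B\end{pmatrix},\quad b=\begin{pmatrix}0\\\sigma e_1\end{pmatrix}.\]
Let $\nu$ be the law of $(BC+\sigma G,B,C)$, where $B,C\in\bB$ and $G\in\Omega$ are independent and uniform.
Fix a simplex $\Theta$ that contains the support of $\nu$ for all $\sigma\le1$.
Since $n\ge4m+1$, there is a linear map $\pi:\R^n\to\R^{4m}$ with $\pi(\Delta)\supseteq4\bB$.
Our tests are
\[\phi_\theta(p)=a\,\pi^\top f_\theta(\pi p),\]
where $a=a(n)>0$ is small enough that their values lie in $[-1,1]^n$.
Let $\ell_s$ and $\mu_s$ be given by Proposition~\ref{prop:forecaster_to_rule}, with $\ell_s$ extended affinely to all triples.

\paragraph{The label determines $x(G)$.}
For $\theta$ drawn from $\nu$, the map $f_\theta$ vanishes at $z^*=(x(G),Cx(G),0)$, and $|z^*|\le3$.
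Its linear part is skew-symmetric, so $\ip{f_\theta(z)}{z-z^*}=0$ for every $z$.
Writing $z_s=\E_{p\sim\mu_s}[\pi p]$, we obtain
\[\Gap(\mu_s,\phi_\theta)=a\max_{z\in\pi(\Delta)}\ip{f_\theta(z_s)}{z-z^*}\ge a|f_\theta(z_s)|.\]
Let $\xi_s$ and $x_s$ consist of the first $2m$ and the first $m$ coordinates of $z_s$, and split $M\xi_s-b$ into halves $r_1,r_2\in\R^m$.
Then $r_2-Br_1=\sigma(Gx_s-e_1)$, so $|x_s-x(G)|\le4|f_\theta(z_s)|/\sigma$.
It follows that $\E|x_{s(\theta)}-x(G)|=O(\sqrt\eps)$, and therefore
\begin{equation}\label{eq:solves}
|x_{s(\theta)}-x(G)|\le\eps^{1/4}\quad\textnormal{with probability }1-o(1).
\end{equation}

\paragraph{A typical cell is long in most directions.}
Condition on $G$ and write $\theta(B,C)=(BC+\sigma G,B,C)$.
This map is affine in each argument separately. Fixing one argument, the labels therefore partition the range $\bB$ of the other into convex sets.

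Let $s$ be the label of $\theta(B,C)$, and let $K$ be the closure of $\{\tilde B\in\bB:s(\theta(\tilde B,C))=s\}$.
Draw $B'$ uniformly from $K$ and put $E=B'-B$.
Then $(B',C)$ has the same law as $(B,C)$, and almost surely the same label.
Let $Y$ and $Y'$ be the closures of the sets of $\tilde C\in\bB$ for which $\theta(B,\tilde C)$ and $\theta(B',\tilde C)$, respectively, have label $s$.
By Lemma~\ref{lem:deep} and~\eqref{eq:few}, with probability $1-o(1)$ each of $K,Y,Y'$ has volume at least $\tau^{m^2/200}$, and
\begin{equation}\label{eq:three}
B-\beta E\in K,\qquad C+\beta(Y-Y)\subseteq Y,\qquad C+\beta(Y'-Y')\subseteq Y'.
\end{equation}

The volume bound has two consequences.
First, by John's theorem, $Y-Y\subseteq2\bB$ contains a centered ellipsoid whose volume is at least a constant times $\tau^{m^2/200}$.
For small $\eps$, at most $m^2/200$ of its semiaxes are shorter than $\tau$. The same holds for $Y'-Y'$.

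Second, let $j=\lceil m/10\rceil$. A matrix in $2\bB$ with $j$ singular values at most $\tau$ is $O(\tau)$ on some member of a $\tau$-net of the $j$-dimensional subspaces of $\R^m$.
The net has $O(\tau^{-j(m-j)})$ members, and each accounts for volume $O(\tau^{jm})$.
Such matrices thus have total volume $O(\tau^{j^2})=o(\tau^{m^2/200})$.
With probability $1-o(1)$, then, fewer than $m/10$ singular values of $E$ are at most $\tau$.
In that case $|EZ|\ge\tau|Z|$ on a subspace of matrices $Z$ of codimension at most $m^2/10$.

Together, these facts give a subspace $\mathcal Z\subseteq\R^{m\times m}$ of codimension at most $0.11m^2$ such that
\[\mathcal Z\cap\tau\bB\subseteq(Y-Y)\cap(Y'-Y')\qquad\textnormal{and}\qquad|EZ|\ge\tau|Z|\textnormal{ for all }Z\in\mathcal Z.\]
Take $Z\in\mathcal Z$ with $|Z|\le\beta\tau$. By~\eqref{eq:three}, $\ell_s$ is maximal at each of the three points
\begin{align*}
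\theta(B',C+Z)&=\theta(B,C)+(EC+BZ+EZ,\ E,\ Z),\\
\theta(B,C-Z)&=\theta(B,C)-(BZ,\ 0,\ Z),\\
\theta(B-\beta E,C)&=\theta(B,C)-\beta(EC,\ E,\ 0).
\end{align*}
It is therefore maximal at their average with weights proportional to $(\beta,\beta,1)$, which is
\[\theta(B,C)+\frac{\beta}{1+2\beta}\,(EZ,\ 0,\ 0).\]
Let $D=E\mathcal Z$, which has the same dimension as $\mathcal Z$.
We have shown that $\ell_s$ stays maximal when $G$ is replaced by $G+X$, for any $X\in D$ with $|X|\le\beta^2\tau^2/(3\sigma)$.
This radius exceeds $\eps^{-1/5}$ for small $\eps$.

\paragraph{Conclusion.}
By Fubini's theorem, for each $\eps$ we can fix $(B,C)$ so that this last property and the bound in~\eqref{eq:solves} both hold for a $1-o(1)$ fraction of $G\in\Omega$.
The affine functions $G\mapsto\ell_s(BC+\sigma G,B,C)$ then contradict Lemma~\ref{lem:flat}, with $k=\lfloor0.11m^2\rfloor$, $R=\eps^{-1/5}$ and $\delta=\eps^{1/4}$.
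Hence~\eqref{eq:few} fails for all small $\eps$. Since $m\ge n/8$, the theorem follows.

\subsection{Proof of Lemma~\ref{lem:flat}}\label{sec:flat}

We will compute the label through a sequence of linear measurements that nearly lie in a $k$-dimensional space, and then show that so few directions cannot determine $x(G)$.
The second step rests on the following fact.
For a subspace $U\subseteq\R^{m\times m}$, let $\rho(G,U)$ be the rank of the derivative of $x$ at $G$, restricted to $U$.

\begin{lemma}\label{lem:rank}
Let $\Lambda$ be a nonempty intersection of a translate of $U$ with the interior of $\Omega$, and let $\rho=\max_{G\in\Lambda}\rho(G,U)$.

Then $U$ has codimension at least $\rho(m-\rho)$.
\end{lemma}

Suppose that the regular fraction tends to $1$.
All limits below are along the sequence of instances, and we pass to subsequences freely.
Let $N=m^2$ and $L=\lceil\ln^2R\rceil$.

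\paragraph{A bisection tree.}
We build a binary tree of convex bodies with root $\Omega$.
At a node $Q$, call an index $s$ \emph{active} if $\ell_s$ is maximal somewhere in $Q$.
Let $w$ be the largest oscillation (maximum minus minimum) of $\ell_s-\ell_{s'}$ on $Q$, over all active pairs.
If $w=0$, then the active functions coincide and the label is constant on $Q$.
We make $Q$ a leaf if $w=0$ or if $Q$ has depth $L$.
Otherwise, let $v=\nabla(\ell_s-\ell_{s'})/w$ for a pair attaining $w$.
The range of $\ip v\cdot$ on $Q$ is an interval of length $1$, and we split $Q$ at its midpoint.

This choice of $v$ has the following key property:
\begin{equation}\label{eq:key}
\textnormal{if $G\in Q$ and some $\ell_{s_0}$ is maximal at $G$, $G+X$ and $G-X$, then }|\ip vX|\le2.
\end{equation}
Indeed, for any active $s$, the function $h=\ell_{s_0}-\ell_s$ is nonpositive somewhere in $Q$, so $h(G)\le w$.
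Since $h(G\pm X)\ge0$, we get $|\ip{\nabla h}X|\le w$. Applying this to both members of the pair proves~\eqref{eq:key}.

\paragraph{Good points.}
Apply Lemma~\ref{lem:deep} with $\beta=1/R$.
A symmetric convex subset of $\bB$ contains a centered ball whose radius is at least a constant times its volume.
Hence, for some $r_0=R^{-O(1)}$, a $1-o(1)$ fraction of points $G$ have the property that $G+r_0\bB\subseteq\Omega$ and $\ell_{s(G)}$ is maximal on this ball.

Call $G$ \emph{good} if it has this property, is regular, and has $\ip vG$ at distance at least $L^{-2}$ from the midpoint at every split node containing it. Call all other points \emph{bad}.
Under the uniform distribution on a node, $\ip v\cdot$ has density at most $N$, as one sees by forming cones over any section.
The last requirement therefore excludes at most a $2N/L$ fraction of $\Omega$, and the bad fraction of $\Omega$ tends to $0$.

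By~\eqref{eq:key}, every split above a good point has $|v|\le2/r_0$.
Each node containing a good point thus contains a ball of radius $r_0/(2L^2)$, and has volume at least $R^{-O(1)}$.
On the other hand, each child contains a copy of its parent scaled by $1/2$, so nodes of depth $L$ have volume at most $(1-2^{-N})^L\vol(\Omega)$.
For large $R$, these nodes contain no good points. Consequently, the label is constant on any leaf that contains a good point.

For a node $Q$, let $V_Q$ be the matrix whose rows are the vectors $v$ used on the way from the root to $Q$.
Let $\sv_1(Q)\ge\dots\ge\sv_N(Q)\ge0$ be its singular values, and let $U_i(Q)$ be the span of its last $N-i$ right singular vectors.
Put $\kappa_i=L^{-3i}$. If $Q$ contains a good point, then (b) and~\eqref{eq:key} give, for large $R$,
\begin{equation}\label{eq:lowrank}
\sv_{k+1}(Q)\le2\sqrt L/R<\kappa_{k+1}.
\end{equation}

We will also use the following observation, which is proved by shrinking $Q$ toward one of its points by a fixed ratio.
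\begin{itemize}
\item[($*$)] If the nodes $Q$ contain points converging to $G$, then each fixed ball around $G$ contains a fraction of $Q$ that is eventually bounded away from $0$.
\end{itemize}

\paragraph{The induction.}
Say that \emph{stage $i$ is reached} if, along a subsequence, there are nodes $Q$ such that:
\begin{enumerate}
\item[(i)] The bad fraction of $Q$ tends to $0$.
\item[(ii)] $\sv_{i+1}(Q)\le\kappa_1$, and $\sv_i(Q)>\kappa_i$ if $i\ge1$.
\item[(iii)] $U_i(Q)$ converges to a subspace $U$, and some points of $Q$ converge to an interior point $G^*$ of $\Omega$ with $\rho(G^*,U)>m/2$.
\end{enumerate}
Stage $0$ is reached by the root, since the derivative of $x$ has rank $m$.
Suppose that stage $i\le k$ is reached. We will show that $i<k$ and that stage $i+1$ is reached. By induction, this is a contradiction.

Choose a closed ball $O$ around $G^*$, inside the interior of $\Omega$, on which $\rho(\cdot,U)>m/2$.
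Along each path descending from $Q$, stop at the first node (possibly $Q$ itself) that is a leaf or has $\sv_{i+1}>\kappa_{i+1}$.
The stopping nodes partition $Q$ up to a null set.
By (i), ($*$) and Markov's inequality, we can choose stopping nodes $Q'$ whose bad fraction tends to $0$ and which contain a good point $G'\in O$.
We may assume that $G'$ converges to some $\bar G\in O$, and that one of two cases holds throughout:
\begin{itemize}
\item \textbf{Case A:} $\sv_{i+1}(Q')\le\kappa_{i+1}$, so $Q'$ is a leaf. We set $U'=U_i(Q')$.
\item \textbf{Case B:} $\sv_{i+1}(Q')>\kappa_{i+1}$. We set $U'=U_{i+1}(Q')$.
\end{itemize}
We may also assume that $U'$ converges to a subspace $\bar U$. We claim that
\begin{equation}\label{eq:nested}
\bar U\subseteq U,\qquad\textnormal{and}\qquad|V_{Q'}X|\le\kappa_1|X|\textnormal{ for all }X\in U'.
\end{equation}
In Case B with $Q'=Q$, this is immediate from (ii).
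In every other situation, $|V_{Q'}X|\le\kappa_{i+1}|X|$ on $U'$.
In Case A this holds by definition. In Case B it holds because $V_{Q'}$ adds a single row to the matrix of the parent of $Q'$, where $\sv_{i+1}\le\kappa_{i+1}$.
The rows of $V_Q$ are among those of $V_{Q'}$, so by (ii) every unit vector of $U'$ is within $\kappa_{i+1}/\kappa_i\to0$ of $U_i(Q)$. This proves~\eqref{eq:nested}.

Now $G'$ is good, $\kappa_1<L^{-2}$, and $\Omega$ has diameter $1$. Hence~\eqref{eq:nested} implies $(G'+U')\cap\Omega\subseteq Q'$.
Let $\Lambda$ be the intersection of $\bar G+\bar U$ with the interior of $\Omega$.
It follows that every point of $\Lambda$ is a limit of points of $Q'$.

\paragraph{Case A cannot occur.}
Here $\bar U=U$, since the dimensions agree, and all points of $Q'$ share one label $s$.
By ($*$), each $G\in\Lambda$ is a limit of good points of $Q'$, so (a) gives $x_s\to x(G)$.
Thus $x$ is constant on $\Lambda$ and $\rho(\bar G,U)=0$. This contradicts $\bar G\in O$.

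\paragraph{Case B reaches the next stage.}
By~\eqref{eq:lowrank}, we have $i<k$.
Since $\bar U$ has codimension $1$ in $U$ and $m$ is even,
\[\rho(\bar G,\bar U)\ge\rho(\bar G,U)-1\ge m/2.\]
The codimension of $\bar U$ is $i+1<m^2/4$, so by Lemma~\ref{lem:rank} the maximum of $\rho(\cdot,\bar U)$ on $\Lambda$ cannot equal $m/2$.
Some point of $\Lambda$ therefore has $\rho(\cdot,\bar U)>m/2$, which gives (iii) for the nodes $Q'$.
Condition (i) holds by our choice of $Q'$, and (ii) follows from~\eqref{eq:nested} and the definition of Case B.
So stage $i+1$ is reached, and the lemma is proved.

\section{Discussion}

We have shown that high-accuracy calibration over $n$ outcomes takes between $cn^2$ and $Cn^2\log n$ registers.
The result concerns only the information carried between rounds. We have not bounded the running time of our forecaster or the constant $C'$ in Theorem~\ref{thm:upper}, which may be very large.
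Three further questions remain open: (1) whether the factor $\log n$ can be removed; (2) how large $\eps_0(n)$ is, since our compactness argument gives no explicit value, and some restriction is needed because the forecaster of \citet{peng} uses memory nearly linear in $n$ for fixed $\eps$; and (3) whether a forecaster that keeps a random state secret from Nature, which Theorem~\ref{thm:lower} does not cover, can manage with fewer registers.

\begin{thebibliography}{99}

\bibitem[Abernethy and Mannor(2011)]{am}
J.~Abernethy and S.~Mannor. Does an efficient calibrated forecasting strategy exist? In \emph{Conference on Learning Theory}, pages 809--812, 2011.

\bibitem[Ajtai et~al.(2022)]{ajtai}
M.~Ajtai, V.~Braverman, T.~S. Jayram, S.~Silwal, A.~Sun, D.~P. Woodruff, and S.~Zhou. The white-box adversarial data stream model. In \emph{Principles of Database Systems}, 2022.

\bibitem[Angelopoulos et~al.(2024)]{abb}
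A.~N. Angelopoulos, R.~F. Barber, and S.~Bates. Online conformal prediction with decaying step sizes. arXiv:2402.01139, 2024.

\bibitem[B\'ar\'any et~al.(1982)]{bkp}
I.~B\'ar\'any, M.~Katchalski, and J.~Pach. Quantitative Helly-type theorems. \emph{Proceedings of the American Mathematical Society}, 86, 1982.

\bibitem[Dagan et~al.(2024)]{ddfg}
Y.~Dagan, C.~Daskalakis, M.~Fishelson, and N.~Golowich. From external to swap regret 2.0: An efficient reduction for large action spaces. In \emph{Symposium on Theory of Computing}, 2024.

\bibitem[Farina and Perdomo(2026)]{fp}
G.~Farina and J.~C. Perdomo. An efficient black-box reduction from online learning to multicalibration, and a new route to $\Phi$-regret minimization. arXiv:2604.19592, 2026.

\bibitem[Fishelson et~al.(2025)]{fgms}
M.~Fishelson, N.~Golowich, M.~Mohri, and J.~Schneider. High-dimensional calibration from swap regret. arXiv:2505.21460, 2025.

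\bibitem[Fishelson and Mohri(2026)]{fm}
M.~Fishelson and M.~Mohri. High-dimensional online calibration from harmonic weights. arXiv:2610.07740, 2026.

\bibitem[Foster and Hart(2021)]{fh}
D.~P. Foster and S.~Hart. Forecast hedging and calibration. \emph{Journal of Political Economy}, 129, 2021.

\bibitem[Foster and Vohra(1998)]{fv}
D.~P. Foster and R.~V. Vohra. Asymptotic calibration. \emph{Biometrika}, 85, 1998.

\bibitem[Gibbs and Cand\`es(2021)]{gc}
I.~Gibbs and E.~Cand\`es. Adaptive conformal inference under distribution shift. In \emph{Advances in Neural Information Processing Systems}, 2021.

\bibitem[Gr\"otschel et~al.(1988)]{gls}
M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

\bibitem[Gr\"unbaum(1960)]{grunbaum}
B.~Gr\"unbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. \emph{Pacific Journal of Mathematics}, 10, 1960.

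\bibitem[Hazan and Kakade(2012)]{hk}
E.~Hazan and S.~M. Kakade. (Weak) calibration is computationally hard. In \emph{Conference on Learning Theory}, 2012.

\bibitem[Hellman and Cover(1970)]{hc}
M.~E. Hellman and T.~M. Cover. Learning with finite memory. \emph{Annals of Mathematical Statistics}, 41, 1970.

\bibitem[Ivanov and Nasz\'odi(2024)]{in}
G.~Ivanov and M.~Nasz\'odi. Quantitative Steinitz theorem: A polynomial bound. \emph{Bulletin of the London Mathematical Society}, 56, 2024.

\bibitem[Kannan et~al.(1995)]{kls}
R.~Kannan, L.~Lov\'asz, and M.~Simonovits. Isoperimetric problems for convex bodies and a localization lemma. \emph{Discrete \& Computational Geometry}, 13, 1995.

\bibitem[Mannor et~al.(2007)]{msa}
S.~Mannor, J.~S. Shamma, and G.~Arslan. Online calibrated forecasts: Memory efficiency versus universality for learning in games. \emph{Machine Learning}, 67, 2007.

\bibitem[Mannor and Stoltz(2010)]{ms}
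S.~Mannor and G.~Stoltz. A geometric proof of calibration. \emph{Mathematics of Operations Research}, 35, 2010.

\bibitem[Peng(2025)]{peng}
B.~Peng. High dimensional online calibration in polynomial time. arXiv:2504.09096, 2025.

\bibitem[Peng and Rubinstein(2023)]{pr23}
B.~Peng and A.~Rubinstein. Near optimal memory-regret tradeoff for online learning. In \emph{Foundations of Computer Science}, 2023.

\bibitem[Peng and Rubinstein(2024)]{pr24}
B.~Peng and A.~Rubinstein. Fast swap regret minimization and applications to approximate correlated equilibria. In \emph{Symposium on Theory of Computing}, 2024.

\bibitem[Tsitsiklis and Luo(1987)]{tl}
J.~N. Tsitsiklis and Z.-Q. Luo. Communication complexity of convex optimization. \emph{Journal of Complexity}, 3, 1987.

\bibitem[Vaidya(1996)]{vaidya}
P.~M. Vaidya. A new algorithm for minimizing convex functions over convex sets. \emph{Mathematical Programming}, 73, 1996.

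\bibitem[Zhang et~al.(2025)]{evi}
B.~H. Zhang, I.~Anagnostides, E.~Tewolde, R.~E. Berker, G.~Farina, V.~Conitzer, and T.~Sandholm. Expected variational inequalities. In \emph{International Conference on Machine Learning}, 2025.

\end{thebibliography}

\appendix
\section{Additional proofs}

\subsection{Proof of Lemma~\ref{lem:steinitz}}
We use a maximal-determinant argument, as in \citet{in}.
The hypothesis says that the convex hull of $\mathcal U$ contains $\gamma\bB$.
Choose $u_1,\dots,u_d\in\mathcal U$ with the largest absolute determinant.
By Cramer's rule, every $u\in\mathcal U$ is a combination of them with coefficients in $[-1,1]$.
The point $-(\gamma/d)\sum_iu_i$ lies in $\gamma\bB$, so by Carath\'eodory's theorem it is a convex combination of at most $d+1$ vectors of $\mathcal U$.
Select these vectors together with $u_1,\dots,u_d$.

Given a unit vector $z$, let $t$ be its largest inner product with a selected vector.
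Then $\ip{u_i}z\le t$ for each $i$, and $\sum_i\ip{u_i}z\ge-dt/\gamma$.
It follows that $t\ge0$ and, since $\gamma\le1$, that $|\ip{u_i}z|\le2dt/\gamma$ for each $i$.
Hence $\gamma\le\max_{u\in\mathcal U}\ip uz\le2d^2t/\gamma$.

\subsection{Proof of Lemma~\ref{lem:deep}}
The sets of volume less than $\beta\vol(\mathcal B)/S$ have total probability at most $\beta$.
Condition on any other set, and place the origin at its centroid.
The classical inclusion $-K\subseteq NK$ gives $K-K\subseteq(N+1)K$.
We may assume that $(N+1)\beta<1$.
With conditional probability at least $1-N(N+1)\beta$, we have $z\in(1-(N+1)\beta)K$, and then $z+\beta(K-K)\subseteq K$ by convexity.

\subsection{Proof of Lemma~\ref{lem:rank}}
The derivative of $x$ at $G$ is $X\mapsto-G^{-1}Xx(G)$.
For each $G\in\Lambda$, the space $\{Xx(G):X\in U\}$ therefore has dimension at most $\rho$.
Let $\mathcal A_G\subseteq\R^m$ be its orthogonal complement. It has dimension at least $m-\rho$, and $a\,x(G)^\top$ is orthogonal to $U$ for every $a\in\mathcal A_G$.

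The span of $x(\Lambda)$ contains the image of $U$ under the derivative at each point of $\Lambda$, so it has dimension at least $\rho$.
Choose $G_1,\dots,G_\rho\in\Lambda$ such that $x(G_1),\dots,x(G_\rho)$ are linearly independent.
The subspaces $\{a\,x(G_j)^\top:a\in\mathcal A_{G_j}\}$ of $U^\perp$ then form a direct sum, and so $\dim U^\perp\ge\rho(m-\rho)$.

\end{document}
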